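# Auxiliary Tasks Can Dictate the Predictions of Minimum-Norm ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much the function that a shallow ReLU network learns for one task can be changed by the labels of its other tasks. For univariate inputs and unpenalized biases, Nakhleh, Shenouda and Nowak showed that those labels are almost always irrelevant, because every output of the minimum-norm interpolant connects the dots. We show that neither hypothesis can be removed, and we find the exact order of the failure. Take sufficiently many random inputs in any dimension $d\ge2$, almost any labels for the first task, and finitely many test points. Then three auxiliary tasks on the same inputs can force the unique minimum-norm network to make *any prescribed predictions* for the first task at those points. With $T$ tasks and all labels in $[-1,1]$, every prediction up to order $T^{1/4}$ can be forced, and no larger order is possible. In one dimension, an arbitrarily small penalty on the biases already produces the same growth.

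## 1 Introduction

This paper studies how the outputs of a multi-task network influence one another through weight decay. We consider networks $f:\mathbb R^d\to\mathbb R^T$ of the form

$$f(x)=\sum_{k=1}^K v_k\,(w_k^\top x+b_k)_+ + Ax+c. \tag{1}$$

The output $f_t$ is trained on task $t$. All tasks share the inputs $x_1,\dots,x_N$, which are distinct and affinely span $\mathbb R^d$. Given labels $y_i\in\mathbb R^T$ and a bias penalty $\kappa\ge0$, the training problem is

$$\min\ \sum_k \big(\|v_k\|^2+\|w_k\|^2+\kappa b_k^2\big)\quad\text{subject to}\quad f(x_i)=y_i,\ \ i=1,\dots,N. \tag{2}$$

Vector norms are Euclidean, and the width $K$ is finite but unrestricted. For an affine function $\ell(x)=w^\top x+b$, put $\|\ell\|=(\|w\|^2+\kappa b^2)^{1/2}$. By the usual rescaling of neurons, (2) selects the same functions as

$$\min\ \sum_k\|v_k\|\,\|\ell_k\|\quad\text{subject to}\quad f(x_i)=y_i,\ \ i=1,\dots,N. \tag{3}$$

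We call this objective the *cost*. Uniqueness always refers to the function $f$.

Nakhleh, Shenouda and Nowak (2024), henceforth NSN, studied $\kappa=0$. For $d=1$, $T\ge2$ and almost every dataset, they proved that the solution is unique and joins consecutive data points by straight lines. Each output is then a kernel interpolant that depends only on its own labels. For $d\ge2$, they showed that a randomly chosen task approximately solves a kernel problem when $T$ is large, with a kernel built from the optimal neurons. Their experiments suggest that extra tasks again make an output smoother and less variable.

It is natural to hope that some part of the univariate guarantee survives for all labels. For example, each output might stay near a kernel interpolant that ignores the other tasks, or at least stay bounded as bounded tasks are added. We show that even boundedness fails.

Our contributions are:

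**Auxiliary Tasks Control the Predictions.** For $d\ge2$ and $\kappa=0$, three auxiliary tasks can set the first task's predictions at finitely many given points to arbitrary values. The inputs are random, the first task's labels are untouched, and the solution is unique.

**A Sharp Fourth-Root Law.** With all labels in $[-1,1]$, the predictions of $s$ out of $T$ tasks can be driven to order $(T/s)^{1/4}$. A matching upper bound holds on every set of inputs.

**Any Bias Penalty Breaks the Univariate Theorem.** For $d=1$ and arbitrarily small $\kappa>0$, two auxiliary tasks can select any linear spline whose knots lie in distinct interior gaps between the inputs.

## 2 Related Works

**Minimum-norm ReLU interpolation:** Boursier and Flammarion (2023) proved that the univariate single-task solution is unique when biases are penalized. Its slope at each input lies between the two adjacent secant slopes. Our univariate result shows that this slope bound is lost under multi-task training. We verify optimality by convex duality, as developed for these networks by Pilanci and Ergen (2020) and Sahiner et al. (2021). The idea of designing a dual solution first and reading off a dataset afterwards appears in Kim, Mishkin and Pilanci (2025), who use it to produce non-unique single-task interpolants. In our problem the inputs and one task are given in advance, and the solution must be unique.

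**Shared neurons and learned kernels:** Heiss et al. (2021), Shenouda et al. (2024) and Lippl and Lindsey (2024) describe how weight decay couples tasks through shared neurons. The view of a group norm as a learned quadratic penalty appears in Argyriou et al. (2008). For a fixed finite dictionary, weighted least-norm interpolants are bounded uniformly over the weights (Stewart, 1989; Todd, 1990). The divergence found here therefore depends on the input weights and biases being trainable.

**Poisoning:** Zhao et al. (2018) compute attacks on multi-task relationship learning in which the attacking tasks may differ from the target tasks. Jha et al. (2023) give backdoor attacks that corrupt only labels. Those results are algorithmic and empirical. We know of no earlier theorem giving exact control of a task's predictions through the other tasks' labels, or a sharp bound on that influence.

## 3 Univariate Multi-Task Solutions with Penalized Biases

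We first fix notation that applies in every dimension. Since $u_+=(|u|+u)/2$ and affine terms are free, we may write networks as

$$f=\sum_k v_k|\ell_k|+\text{affine}.$$

This changes the cost by a constant factor and leaves the solutions unchanged. Let

$$[\ell]=\big(|\ell(x_1)|,\dots,|\ell(x_N)|\big)\in\mathbb R^N.$$

We identify vectors in $\mathbb R^N$ with functions on the inputs. A linear map on $\mathbb R^N$ is *admissible* if it vanishes on affine functions.

### 3.1 Selection and Uniqueness

**Theorem 3.1.** *Let $d=1$, $\kappa>0$, $N\ge4$ and $x_1<\dots<x_N$. Assume*

$$1+\kappa x_1x_2\ge0,\qquad 1+\kappa x_{N-1}x_N\ge0. \tag{4}$$

*Let $g$ be a continuous piecewise linear function whose knots lie in the open intervals $(x_i,x_{i+1})$, $2\le i\le N-2$, with at most one in each. Give the first task the labels $g(x_i)$. Then there are labels for two more tasks such that (3) has a unique solution, and its first output is $g$.*

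**Remark 1.** Condition (4) holds for all sufficiently small $\kappa$. It holds for every $\kappa$ if $x_2\le0\le x_{N-1}$.

The proof is in Appendix A.1. Both it and the multivariate proof rest on the following lemma, which holds for all $d$ and $\kappa$.

**Lemma 3.2.** *Let $G:\mathbb R^N\to\mathbb R^T$ be admissible, with $\|G[\ell]\|\le\|\ell\|$ for every affine $\ell$. Call $\ell$ tight if $\|G[\ell]\|=\|\ell\|>0$. For tight $\ell_1,\dots,\ell_K$ and $\mu_k>0$, any network*

$$f=\sum_k\mu_k\,G[\ell_k]\,|\ell_k|+\text{affine} \tag{5}$$

*solves (3) for the labels $f(x_i)$.*

*Let $\mathcal Q_G$ be the space of functions $\ell\mapsto\langle G[\ell],H[\ell]\rangle$ on the tight set, where $H:\mathbb R^N\to\mathbb R^T$ is admissible. The solution is unique if $\mathcal Q_G$ contains*

1. *a nonnegative function that vanishes exactly at the multiples of $\ell_1,\dots,\ell_K$, and*
2. *for each $k$, a function that is nonzero at $\ell_k$ and zero at the other $\ell_j$.*

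*Proof.* Consider any interpolant, with neurons $\ell'_j$ and output weights $v'_j$. For an admissible $H$ with rows $H_t$,

$$\sum_j\langle v'_j,H[\ell'_j]\rangle=\sum_t H_t(y_{1t},\dots,y_{Nt}). \tag{6}$$

The right side depends only on the labels. For $H=G$, the left side is at most the cost by Cauchy–Schwarz, and equality holds for $f$. Hence $f$ is optimal.

Every other solution must also attain equality. Absorb its neurons of zero cost, which are constant, into the affine term. Then each $\ell'_j$ is tight and $v'_j=\mu'_jG[\ell'_j]$ with $\mu'_j>0$. Now (6) gives

$$\sum_j\mu'_jQ(\ell'_j)=\sum_k\mu_kQ(\ell_k)\qquad\text{for all }Q\in\mathcal Q_G.$$

By condition 1, each $\ell'_j$ is a multiple of some $\ell_k$. After rescaling and merging neurons, condition 2 gives $\mu'_k=\mu_k$. The two networks thus differ by an affine function that vanishes at the inputs, so they are equal. ∎

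The role of the bias penalty is geometric. A knot between two inputs requires $\gamma(t)=G[\,\cdot-t]$, which is affine between inputs, to reach the bound $\|\gamma(t)\|\le\sqrt{1+\kappa t^2}$ there. If $\kappa=0$, this forces $\gamma$ to be constant on that interval, which is the source of NSN's alignment condition. If $\kappa>0$, a nonconstant $\gamma$ can attain the bound along the whole interval.

### 3.2 Illustration of Theorem 3.1

Take the inputs $-3,-2,-1,1,2,3$ and first-task labels $1,0,0,0,0,1$. Connecting the dots predicts $0$ at the origin. For each $\tau>0$, the function

$$g_\tau(x)=\max\{|x|-2,\ \tau(1-|x|)\}$$

also interpolates these labels. Its knots are $0$ and $\pm(\tau+2)/(\tau+1)$. By Theorem 3.1, for every $\kappa>0$, two auxiliary tasks can force the prediction $f_1(0)=\tau$. Appendix A.1 shows that auxiliary labels of size $O(\tau^2)$ suffice as $\tau\to\infty$.

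## 4 Multivariate Multi-Task Solutions

With two or more input dimensions, no bias penalty is needed. Call a label vector $y\in\mathbb R^N$ *generic* if no affine function agrees with it at $d+2$ inputs. Almost every $y$ is generic. Some condition of this kind is necessary, since affine labels are always fitted by an affine output.

**Theorem 4.1.** *Let $d\ge2$ and $\kappa=0$, and fix distinct test points $z_1,\dots,z_m\in\mathbb R^d$. Draw $x_1,x_2,\dots$ independently from a density that is positive on some open ball. Almost surely, the following holds for all sufficiently large $N$.*

*For every generic first-task label vector $y\in\mathbb R^N$ and every $\tau\in\mathbb R^m$, there are labels for three more tasks such that (3) has a unique solution $f$, and*

$$f_1(z_j)=\tau_j,\qquad j=1,\dots,m.$$

*The auxiliary labels have magnitude at most $C_1\max\{1,\|\tau\|_\infty\}^2$, where $C_1$ does not depend on $\tau$.*

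Large auxiliary labels can be traded for many tasks with small labels.

**Corollary 1.** *In the setting of Theorem 4.1, let $y\in[-1,1]^N$ be generic. There is $c>0$ such that, whenever $s\ge1$ and*

$$\max\{1,\|\tau\|_\infty\}\le c\,(T/s)^{1/4},$$

*some $T$-task dataset on these inputs has the following properties. All labels lie in $[-1,1]$, the first $s$ tasks have labels $y$, and the unique solution satisfies $f_t(z_j)=\tau_j$ for all $t\le s$ and $j\le m$.*

The exponents in both statements are optimal.

**Theorem 4.2.** *Fix $d\ge1$, $\kappa\ge0$, the inputs, and a bounded set $\Omega\subset\mathbb R^d$. There is a constant $C$, independent of $T$ and the labels, with the following property. Suppose $\|y_i\|\le B$ for all $i$, and let $S$ be a set of $s\ge1$ tasks whose labels lie in $[-1,1]$. Then every solution of (3) satisfies*

$$\min_{t\in S}\Big(\sup_\Omega|f_t|+\operatorname{Lip}(f_t)\Big)\le C\big(1+B^{1/2}s^{-1/4}\big).$$

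*If all labels lie in $[-1,1]$, one may take $B=\sqrt T$, and the bound is at most $2C(T/s)^{1/4}$.*

**Remark 2.** The effect is not confined to a null set of labels. For each dataset constructed above and each $\varepsilon>0$, every solution for all sufficiently nearby labels makes the prescribed predictions to within $\varepsilon$.

The proofs are in Appendices A.2–A.4. For $s=1$ and large $T$, the set of prediction vectors that bounded auxiliary tasks can force lies between two cubes with sides of order $T^{1/4}$. Any rule that predicts the first output from the inputs, its own labels and $T$ therefore has worst-case error at least of this order. This includes every kernel method whose kernel ignores the other tasks' labels. By the Lipschitz bound, a prediction of order $T^{1/4}$ also persists on a ball whose radius does not shrink with $T$.

NSN's multivariate analysis assigns tasks to outputs at random. In that model, as $T\to\infty$, the worst-case probability that a given output exceeds a large level $L$ at a test point is $\Theta(L^{-4})$. In particular, it does not tend to zero with $T$.

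These conclusions are consistent with NSN's kernel approximation. By (5), each output that we construct has the form

$$f_t(x)=\sum_iG_{ti}\,\mathsf k(x,x_i)+\text{affine},\qquad \mathsf k(x,x')=\sum_k\mu_k|\ell_k(x)||\ell_k(x')|.$$

Up to normalization and the treatment of affine terms, $\mathsf k$ is their kernel. Thus an output can be exactly an interpolant for the learned kernel and still make arbitrary predictions.

We close this section with the idea behind Theorem 4.1. In the plane, the neurons whose lines pass through one fixed input behave like univariate neurons with penalized biases. We construct a map $G$ for which exactly these neurons are tight. It uses a bounded number of inputs and survives their perturbation, so a large random sample contains a suitable configuration. Within this family of neurons we build an interpolant with a spike at each test point, as in Section 3.2. Finally, we append one coordinate to $G$ so that this interpolant becomes the first output of (5).

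## 5 Conclusion and Discussion

The independence of tasks in NSN's univariate theorem requires both one input dimension and unpenalized biases. When either is dropped, bounded auxiliary tasks can move a task's predictions by order $T^{1/4}$, and this order is exact. In two or more dimensions they can choose the predictions outright.

Our results concern global minimizers and worst-case auxiliary labels, chosen with knowledge of the first task and the test points. They make no claim about independent random labels such as those in NSN's experiments. The constants depend on the data, and we have not estimated them or the required sample size. We also do not know whether fewer than three auxiliary tasks suffice in Theorem 4.1.

## A Proofs of Main Results

### A.1 Proof of Theorem 3.1

Put $\omega(t)=\sqrt{1+\kappa t^2}$. An admissible $G$ with columns $G_i$ gives the function

$$\gamma(t)=G[\,\cdot-t]=\sum_iG_i|x_i-t|.$$

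This function is continuous, affine between inputs, and zero outside $(x_1,x_N)$. Its kinks determine $G$. By counting dimensions, every such function arises, so the values $\gamma(x_2),\dots,\gamma(x_{N-1})$ may be chosen freely.

**Construction of $G$.** Write $g=\sum_ka_k|x-t_k|+\text{affine}$, with $a_k\ne0$. Choose a scalar function $\lambda$ of the above type with $a_k\lambda(t_k)>0$ for every $k$. This can be done from left to right, since each interval holds at most one knot.

For $2\le i\le N-1$, successively choose unit vectors $u_i\in\mathbb R^3$ with first coordinate $\lambda(x_i)/\omega(x_i)$, such that consecutive vectors satisfy

$$\langle u_i,u_{i+1}\rangle=\frac{1+\kappa x_ix_{i+1}}{\omega(x_i)\,\omega(x_{i+1})}.$$

Because $\kappa>0$, the right side lies strictly between $-1$ and $1$. The choice is therefore possible once $\lambda$ is scaled so that $\sup|\lambda|\le\varepsilon$, where $\varepsilon>0$ depends only on $\kappa$ and the inputs. Set $\gamma(x_i)=\omega(x_i)u_i$.

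On each interior interval, the endpoint values of $\gamma$ have the same Gram matrix as those of $t\mapsto(1,\sqrt\kappa\,t)$. Hence $\|\gamma\|=\omega$ on $[x_2,x_{N-1}]$.

On $[x_1,x_2]$, the norm $\|\gamma\|$ rises linearly from $0$ to $\omega(x_2)$. The tangent to $\omega$ at $x_2$ takes the value $(1+\kappa x_1x_2)/\omega(x_2)\ge0$ at $x_1$. Strict convexity of $\omega$ thus gives $\|\gamma(t)\|<\omega(t)$ for $t<x_2$. The same argument applies for $t>x_{N-1}$. So $G$ satisfies the hypothesis of Lemma 3.2, and the tight neurons are exactly those with knots in $[x_2,x_{N-1}]$.

With $\ell_k(x)=x-t_k$, $\mu_k=a_k/\lambda(t_k)$ and the affine term of $g$, the network (5) is optimal and has first output $g$.

**Uniqueness.** View $\mathcal Q_G$ as a space of functions of $t\in[x_2,x_{N-1}]$. It contains every continuous function that is quadratic between inputs. To see this, construct the second factor $\chi$ of $\langle\gamma,\chi\rangle$ from left to right. Once the value at $x_i$ is matched, the two remaining coefficients on $[x_i,x_{i+1}]$ prescribe the inner products of $\chi(x_{i+1})$ with $\gamma(x_i)$ and $\gamma(x_{i+1})$. These two vectors are linearly independent, so a suitable $\chi(x_{i+1})$ exists.

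For condition 1 of Lemma 3.2, use a positive multiple of $(t-t_k)^2$ on the interval containing $t_k$, and a positive constant on each interval without a knot. Choose the factors successively to ensure continuity. For condition 2, use $(t-x_i)(x_{i+1}-t)$ on the interval containing $t_k$, and zero elsewhere. ∎

For the example of Section 3.2 with $\tau\ge1$, take $\lambda(\pm2)=\varepsilon$ and $\lambda(\pm1)=-\varepsilon/(2\tau)$. Then $\mu_k=(\tau+1)^2/\varepsilon$ at the outer knots and $\mu_k=2\tau^2/\varepsilon$ at the origin. The auxiliary labels are therefore $O(\tau^2)$, and the argument of Appendix A.3 gives predictions of order $T^{1/4}$ with bounded labels.

### A.2 Proof of Theorem 4.1

Throughout this proof $\kappa=0$, so $\|\ell\|$ is the length of the gradient of $\ell$.

**Pencils and certificates.** Single out $d-1$ affinely independent inputs $p_1,\dots,p_{d-1}$, called *pivots*. They span a flat $F$ of codimension two. Fix orthonormal coordinates in the plane orthogonal to $F$. The offset from $F$ of a point $x\notin F$ can be written as

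$$\sigma r(\cos\theta,\sin\theta),\qquad r>0,\quad\theta\in[0,\pi),\quad\sigma\in\{+1,-1\}.$$

We call $\theta$ the *angle* of $x$ and $\sigma$ its *side*. We only consider configurations whose remaining inputs lie off $F$ and have distinct angles. Relabel these inputs $x_1,\dots,x_n$ so that $\theta_1<\dots<\theta_n$, and put $\theta_{n+1}=\theta_1+\pi$.

The *pencil* $\mathcal P$ is the two-dimensional space of affine functions that vanish on $F$. Its unit elements are $L_\vartheta(x)=\sigma r\sin(\theta-\vartheta)$. Let $\ell_i=L_{\theta_i}$, and call the cone $\{a\ell_i+b\ell_{i+1}:a,b\ge0\}$ the $i$th *gap*. The gaps and their negatives cover $\mathcal P$. At no input do $\ell_i$ and $\ell_{i+1}$ have opposite signs, so

$$[a\ell_i+b\ell_{i+1}]=a[\ell_i]+b[\ell_{i+1}]\qquad(a,b\ge0). \tag{7}$$

Let $\mathcal Q$ be the space of even continuous functions on $\mathcal P$ that are quadratic forms on each gap. On gap $i$, such a function equals $A_ia^2+B_iab+A_{i+1}b^2$, with $A_{n+1}=A_1$. Hence $\dim\mathcal Q=2n$.

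Put $\delta(\ell)=\max_q|\ell(p_q)|$. An admissible map $G$ is a *certificate* if:

- **(C1)** $\|G[\ell]\|=\|\ell\|$ for all $\ell\in\mathcal P$.
- **(C2)** For some $c\in(0,1)$, every affine $\ell$ with $\|\ell\|=1$ satisfies $\|G[\ell]\|^2\le1-c\min\{1,\delta(\ell)\}$.
- **(C3)** Every element of $\mathcal Q$ has the form $\ell\mapsto\langle G[\ell],H[\ell]\rangle$ with $H$ admissible.

A certificate satisfies the hypothesis of Lemma 3.2. Its tight set is $\mathcal P\setminus\{0\}$, and $\mathcal Q_G=\mathcal Q$.

**Lemma A.1.** *For every $d\ge2$, some finite configuration has a certificate with values in $\mathbb R^3$.*

*Proof.* Fix the pivots and a large odd $n$. For $j=1,\dots,n$, let $\alpha_j=2\pi j/n$ and let $q(j)\in\{1,\dots,d-1\}$ be congruent to $j$ modulo $d-1$. The non-pivot inputs are

$$u_j=p_{q(j)}+(\cos\alpha_j,\sin\alpha_j),$$

with offsets orthogonal to $F$. Since $n$ is odd, their angles are the $n$ multiples of $\pi/n$ in $[0,\pi)$. For $s\in\mathbb Z/n\mathbb Z$, define

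$$\Phi_s(y)=\frac1n\sum_j e^{\mathrm is\alpha_j}\big(y(u_j)-y(p_{q(j)})\big).$$

This complex functional is admissible when $s\ne\pm1$.

Let $\zeta=-e^{\mathrm i\pi/n}$, a primitive $n$th root of unity. Shifting $j$ by $(n+1)/2$ gives $\Phi_s[L_{\vartheta+\pi/n}]=\zeta^s\Phi_s[L_\vartheta]$. If $\Phi_s[L_0]$ were zero, (7) would make $\vartheta\mapsto\Phi_s[L_\vartheta]$ vanish identically. That is impossible, because this function has a kink at every input angle. We may therefore set $\Psi_s=\Phi_s/\Phi_s[L_0]$, and then

$$\Psi_s[L_{j\pi/n}]=\zeta^{sj}. \tag{8}$$

Define a map into $\mathbb R\times\mathbb C=\mathbb R^3$ by

$$G=\big(\sqrt{1-\rho^2}\,\Psi_0,\ \rho\Psi_4\big),\qquad\rho=\frac{\sin(\pi/(2n))}{\sin(2\pi/n)}.$$

Note that $\rho\to1/4$ as $n\to\infty$.

*Verification of (C1).* By (8), the vectors $G[L_{j\pi/n}]$ have unit length. Consecutive ones have inner product $1-\rho^2+\rho^2\cos(4\pi/n)=\cos(\pi/n)$. Now apply (7).

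*Verification of (C3).* It suffices to check the complexified statement. The available functions include the products $\Psi_s[\ell]\Psi_t[\ell]$ with $s\in\{0,4,-4\}$ and $t\ne\pm1$. Numbering the gaps from zero, such a product has coefficients

$$(A_j,B_j)=\zeta^{(s+t)j}\,(1,\ \zeta^s+\zeta^t).$$

Two distinct unordered pairs $\{s,t\}$ with the same sum have different values of $\zeta^s+\zeta^t$, since two numbers are determined by their sum and product. By the discrete Fourier transform, it is thus enough to find two distinct available pairs for each sum $k$.

The three candidates are $\{0,k\}$, $\{4,k-4\}$ and $\{-4,k+4\}$. For $n>10$, at most one is excluded by the restriction $t\ne\pm1$. The candidates are distinct unless $k\in\{0,\pm4\}$. In those cases exactly two coincide and none is excluded. So two distinct pairs always remain.

*Verification of (C2).* Let $\|\ell\|=1$ and $b_q=\ell(p_q)$. Then $\ell(u_j)=R\sin(\alpha_j-\vartheta)+b_{q(j)}$ for some $\vartheta$ and some $R\in[0,1]$. If $R=0$, then $G[\ell]=0$. Otherwise, dividing by $R$ reduces the claim to the case $R=1$ with arbitrary $b_q$.

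Put $\beta_q=\min\{1,|b_q|\}$ and $\beta=\max_q\beta_q$. We use the identity

$$|t+b|-|b|=|t|-2\min\{|t|,|b|\}\,\mathbf 1\{tb<0\}.$$

For $t=\sin(\alpha-\vartheta)$ and $b=b_q$, the last term has supremum and total variation $O(\beta)$ as a function of $\alpha\in[0,2\pi]$. Define

$$I_s(b)=\frac1\pi\int_0^\pi\cos(s\alpha)\min\{\sin\alpha,b\}\,d\alpha.$$

Compare the sum over each class $q(j)=q$ with the corresponding integral. For $s=0,4$ this gives

$$\Phi_s[L_\vartheta]=e^{\mathrm is\vartheta}I_s(1)+O(1/n),\qquad
\Phi_s[\ell]=\Phi_s[L_\vartheta]-\frac{e^{\mathrm is\vartheta}}{d-1}\sum_qI_s(\beta_q)+O(\beta/n),$$

with constants depending only on $d$. Here $I_0(1)=2/\pi$ and $I_4(1)=-2/(15\pi)$. Set $J_s(b)=1-I_s(b)/I_s(1)$. Since $|I_s(\beta_q)|\le\beta$, we obtain

$$\Psi_s[\ell]=\Psi_s[L_\vartheta]\cdot\frac1{d-1}\sum_qJ_s(\beta_q)+O(\beta/n).$$

Concavity of $I_0$ gives $0\le J_0(b)\le1-b$ on $[0,1]$. Direct integration gives $J_4(b)=(1-b^2)^{3/2}(1-6b^2)$, which lies in $[-2^{-1/2},1]$. The squared first coordinate of the unit vector $G[L_\vartheta]$ tends uniformly to $15/16$. Therefore, for large $n$,

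$$\|G[\ell]\|^2\le1-\frac{\beta}{2(d-1)}+O(\beta/n).$$

This proves (C2) once $n$ is large enough. ∎

**Lemma A.2.** *Suppose a configuration $X$ has a certificate $G$ with values in $\mathbb R^3$.*

*(a) Every sufficiently small perturbation of $X$ also has such a certificate.*

*(b) The map $G$ remains a certificate when inputs with new angles are added.*

*Proof of (a).* Condition (C1) consists of the $2n$ equations

$$\|G[\ell_i]\|^2=1,\qquad\langle G[\ell_i],G[\ell_{i+1}]\rangle=\cos(\theta_{i+1}-\theta_i).$$

Near $X$ these are smooth in the inputs, since each entry of $[\ell_i]$ is either identically zero or stays nonzero. Admissible maps can be parametrized smoothly by solving for their coefficients at $d+1$ affinely independent inputs. Condition (C3) says that the derivative of the equations with respect to $G$ is surjective. By the implicit function theorem, each nearby configuration $X'$ has an admissible $G'$ satisfying (C1) and (C3), with $G'\to G$ as $X'\to X$.

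Suppose that (C2) fails along a sequence $X'\to X$. Primes will denote objects attached to $X'$, and we pass to subsequences freely. There are unit $\ell'$, with largest absolute value $\delta'$ at the pivots of $X'$, such that

$$\|G'[\ell']'\|^2>1-o(1)\min\{1,\delta'\}. \tag{9}$$

By (C1), $\delta'>0$. The zero set of $\ell'$ meets the convex hull of $X'$, since otherwise the left side of (9) vanishes. So we may assume $\ell'\to\ell$. Condition (C2) for $G$ forces $\ell\in\mathcal P$, and hence $\delta'\to0$.

Write $\ell'=\ell'_\perp+\delta'\psi'$, where $\delta'\psi'$ is $\ell'$ composed with the orthogonal projection onto $F'$. Then $\ell'_\perp\in\mathcal P'$ and $\|\ell'_\perp\|\le1$. We may assume $\psi'\to\psi$, where $\delta(\psi)=1$ and the gradient of $\psi$ is parallel to $F$.

The limit $\ell$ vanishes at no more than one non-pivot input $x_i$. Choose unit elements $\hat\ell\in\mathcal P$ with $\hat\ell\to\ell$, and with $\hat\ell(x_i)=\ell'_\perp(x'_i)$ if such an input exists. The vectors

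$$\frac{[\ell']'-[\ell'_\perp]'}{\delta'}\qquad\text{and}\qquad U=\frac{[\hat\ell+\delta'\psi]-[\hat\ell]}{\delta'}$$

are bounded and differ by $o(1)$. Indeed, at the pivots and at $x_i$, the values of $\ell'_\perp$ and $\hat\ell$ agree, and $\psi'\to\psi$. At any other input $x$, both entries tend to $\operatorname{sgn}(\ell(x))\psi(x)$. Using (C1) for both maps, we get

$$\|G'[\ell']'\|^2\le1+2\delta'\langle G[\ell],GU\rangle+o(\delta')=\|G[\hat\ell+\delta'\psi]\|^2+o(\delta').$$

Since $\|\hat\ell+\delta'\psi\|=1+O(\delta'^2)$, condition (C2) for $G$ bounds the right side by $1-c\delta'+o(\delta')$. This contradicts (9).

*Proof of (b).* Only (C3) needs checking. Add one input $x$. This splits one gap and increases $\dim\mathcal Q$ by two. The old inputs affinely span $\mathbb R^d$, so there is an admissible functional of the form $h(y)=y(x)-\sum_{u\in X}c_u\,y(u)$. On the old gap, $h[\ell]$ equals $|\ell(x)|$ plus a linear function of $\ell$, and $\ell(x)$ changes sign there.

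It follows that $\langle\xi,G[\ell]\rangle\,h[\ell]$, for $\xi\in\mathbb R^3$, belongs to the old space $\mathcal Q$ only if $\langle\xi,G[\ell]\rangle$ vanishes on that gap. By (C1), $\ell\mapsto G[\ell]$ has rank two on the gap. These products therefore supply the two new dimensions. Repeat for each added input. ∎

**Lemma A.3.** *Suppose the inputs have a certificate $G$ with values in $\mathbb R^3$. Then every sufficiently small admissible functional $\lambda$ is the first coordinate of a certificate with values in $\mathbb R^4$.*

*Proof.* Consider the map that sends an admissible $G'$ to the function $\ell\mapsto\|G'[\ell]\|^2$ in $\mathcal Q$. By (C3), it is a submersion at $G$. For small $\lambda$ we can therefore solve

$$\|G_\lambda[\ell]\|^2=\|\ell\|^2-(\lambda[\ell])^2\qquad(\ell\in\mathcal P),$$

with $G_\lambda\to G$ as $\lambda\to0$. The map $\widetilde G=(\lambda,G_\lambda)$ satisfies (C1). It satisfies (C3) because surjectivity is an open condition.

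For (C2), we need only consider unit $\ell$ whose zero set meets the convex hull of the inputs. These form a bounded set, on which the distance to $\mathcal P$ is $O(\min\{1,\delta(\ell)\})$. The difference $\|\widetilde G[\ell]\|^2-\|G[\ell]\|^2$ vanishes on $\mathcal P$, and its Lipschitz constant on any bounded set tends to zero with $\lambda$. Hence (C2) holds with $c/2$ for small $\lambda$. ∎

**Random inputs.** Certificates persist under translation and scaling of the inputs, after rescaling $G$. By Lemmas A.1 and A.2(a), a nonempty open set of configurations inside the given ball has certificates. Split the sample into consecutive groups of the appropriate size. Almost surely some group belongs to this open set. Condition on the sample up to the first such group, and use that group's pivots.

Almost surely, the test points and all non-pivot inputs lie off $F$ and have distinct angles. By Lemma A.2(b), the first $N$ inputs have a certificate for every large $N$.

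Choose the planar coordinates so that no test angle is zero, and order the test points by angle. Their angles divide $(0,\pi)$ into $m+1$ intervals. Subdivide the first into three, giving $m+3$ intervals in all. A *marker* is a list of six inputs, consecutive in angle, whose sides are

$$+,\ +,\ +,\ -,\ -,\ +.$$

We claim that almost surely every interval contains a marker for all large $N$.

The density is positive near $p_1$. Hence each interval has positive probability, and both sides have positive conditional probability at almost every angle. Fix an interval. Choose $\beta>0$ so that both conditional probabilities are at least $\beta$ on a set of angles carrying at least $95\%$ of the interval's probability. Call an input *balanced* if its angle lies in this set and it was drawn after the conditioned part of the sample.

By Hoeffding's inequality, except with probability $e^{-\Omega(N)}$, the interval contains $\Omega(N)$ inputs and at least $90\%$ of them are balanced. Split these inputs, in angular order, into groups of six. Then $\Omega(N)$ groups are entirely balanced. Given the angles, these groups are markers independently, each with probability at least $\beta^6$. The failure probability is thus $e^{-\Omega(N)}$, and the claim follows from the Borel–Cantelli lemma.

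The rest of the proof is deterministic. The intervals partition the indices $1,\dots,n$ into consecutive blocks

$$D',\ D'',\ D_0,\ \dots,\ D_m,$$

each containing a marker. The angle of $z_j$ lies between $\theta_{i_j}$ and $\theta_{i_j+1}$, where $i_j$ is the last index of $D_{j-1}$.

**Spline coordinates.** Let $\varphi_i=\theta_{i+1}-\theta_i$. For a function $u$ on the inputs, put $\bar u_i=u(x_i)/r_i$. With cyclic indices, define

$$h_i(u)=\frac12\left(\frac{\bar u_{i+1}-\bar u_i\cos\varphi_i}{\sin\varphi_i}+\frac{\bar u_{i-1}-\bar u_i\cos\varphi_{i-1}}{\sin\varphi_{i-1}}\right).$$

Consider the $\pi$-periodic interpolant of the $\bar u_i$ that is a combination of sine and cosine between consecutive angles. Then $h_i(u)$ is half the jump in its derivative at $\theta_i$. For $u=[\ell_j]$ the interpolant is $|\sin(\theta-\theta_j)|$, so $h_i[\ell_j]=\mathbf 1\{i=j\}$. By counting dimensions, every $u$ that vanishes at the pivots equals $\sum_ih_i(u)[\ell_i]$.

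At a marker with indices $i-1,\dots,i+4$, evaluating on the affine function $L_\vartheta$ itself gives

$$h_i(L_\vartheta)=0,\qquad h_{i+2}(L_\vartheta)=\frac{\sin(\theta_{i+1}-\vartheta)}{\sin\varphi_{i+1}},\qquad h_{i+3}(L_\vartheta)=\frac{\sin(\theta_{i+4}-\vartheta)}{\sin\varphi_{i+3}}. \tag{10}$$

Thus $h_{i+2}$ and $h_{i+3}$ are linearly independent on $\mathcal P$, and both are positive at $L_0$. Fix one marker in each block, and call its indices $i+2$ and $i+3$ *adjustable*. They are not endpoints of the block.

Subtract an affine function from $y$ so that it vanishes at the pivots, and then add a large multiple of $L_0$. The resulting vector $\tilde y$ has $c_i:=h_i(\tilde y)>0$ at every adjustable index. Let $E$ be the affine function that equals $y-\tilde y$ on the inputs. Then

$$g_0=E+\sum_ic_i|\ell_i|$$

interpolates $y$.

At the index $i$ in (10) we also have $c_i\ne0$. Otherwise $\tilde y$ would agree with an element of $\mathcal P$ at $x_{i-1},x_i,x_{i+1}$ and at the $d-1$ pivots, contradicting genericity.

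**The first output.** For positive weights $\nu_1,\dots,\nu_n$, define

$$\tilde\ell_i=\frac{\ell_i}{\nu_i}+\frac{\ell_{i+1}}{\nu_{i+1}},\qquad S_i=\sum_{k\le i}(-1)^k\nu_kc_k,\qquad g=E+\sum_{i=1}^{n-1}(-1)^iS_i\,|\tilde\ell_i|.$$

Suppose $S_n=0$. By (7), the coefficient of $[\ell_i]$ in the restriction of $g-E$ to the inputs is $(-1)^i(S_i-S_{i-1})/\nu_i=c_i$. So $g$ interpolates $y$.

At $z_j$, the functions $\ell_i$ and $\ell_{i+1}$ have opposite signs only for $i=i_j$. For that index,

$$g(z_j)=g_0(z_j)-2(-1)^iS_i\min\left\{\frac{|\ell_i(z_j)|}{\nu_i},\ \frac{|\ell_{i+1}(z_j)|}{\nu_{i+1}}\right\}. \tag{11}$$

For a block $D$, let $\Theta_D=\sum_{k\in D}(-1)^k\nu_kh_k$. The block contributes $\Theta_D(\tilde y)$ to the partial sums $S_i$. Its two adjustable indices have opposite parity and positive $c_k$. Increasing one of their weights can therefore give $\Theta_D(\tilde y)$ any real value.

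We first fix the weights on $D'$ and $D''$, independently of $\tau$. For either block $D$, the linear map

$$(\nu_k)_{k\in D}\longmapsto\big(\Theta_D(\tilde y),\ \Theta_D|_{\mathcal P}\big)\in\mathbb R\times\mathcal P^*$$

is surjective, by (10) and $c_i\ne0$. The image of the positive orthant is therefore open, and it meets $\{0\}\times\mathcal P^*$ by the previous paragraph. We can thus choose positive weights such that

$$\Theta_{D'}(\tilde y)=\Theta_{D''}(\tilde y)=0,\qquad \Theta_{D'}|_{\mathcal P}\ \text{and}\ \Theta_{D''}|_{\mathcal P}\ \text{are linearly independent}. \tag{12}$$

Now let $\eta=1/\max\{1,\|\tau\|_\infty\}$. From here on, implied constants do not depend on $\tau$. On $D_0,\dots,D_m$, put $\nu_{i_j}=\nu_{i_j+1}=\eta$ for every $j$, and initially give all other indices weight one. By (11), the requirement $g(z_j)=\tau_j$ prescribes a value $S_{i_j}=O(1)$. Together with $S_n=0$, this prescribes an $O(1)$ contribution from each block. We achieve it by increasing one adjustable weight per block by $O(1)$.

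The resulting $g$ interpolates $y$ and satisfies $g(z_j)=\tau_j$. Moreover,

$$\nu_i=O(1),\qquad S_i=O(1),\qquad\|\tilde\ell_i\|=O(1/\eta). \tag{13}$$

**The auxiliary outputs.** Set $\xi_1=0$ and $\xi_{i+1}=\xi_i-\operatorname{sgn}S_i$. The functional $\lambda=\sum_i(-1)^i\nu_i\xi_ih_i$ has norm $O(1)$ and satisfies

$$\lambda[\tilde\ell_i]=(-1)^i\operatorname{sgn}S_i\qquad\text{whenever }S_i\ne0. \tag{14}$$

We make $\lambda$ admissible by two corrections, each of size $O(1)$.

First, by (12), we can add a combination of $\Theta_{D'}$ and $\Theta_{D''}$ so that $\lambda$ vanishes on $\mathcal P$. This preserves (14). Indeed, $\Theta_D[\tilde\ell_i]=0$ unless exactly one of $i$ and $i+1$ belongs to $D$, and for these two blocks that implies $S_i=0$.

Second, $\mathcal P$ is the common kernel of the pivot evaluations on the space of affine functions. We can therefore add a combination of those evaluations so that $\lambda$ vanishes on all affine functions. This also preserves (14), because each $[\tilde\ell_i]$ vanishes at the pivots.

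By Lemma A.3, there is $\varepsilon>0$, independent of $\tau$, such that $\varepsilon\lambda$ is the first coordinate of a certificate $\widetilde G$ with values in $\mathbb R^4$. Define

$$f=(E,0,0,0)+\sum_{i:\,S_i\ne0}\frac{|S_i|}{\varepsilon}\,\widetilde G[\tilde\ell_i]\,|\tilde\ell_i|.$$

By (14), $f_1=g$. Use the values of $f_2,f_3,f_4$ at the inputs as the auxiliary labels. By (C1) and (13), they are $O(\eta^{-2})$. By Lemma 3.2, $f$ solves (3).

**Uniqueness.** Define $Q\in\mathcal Q$ on the $i$th gap by

$$Q(a\ell_i+b\ell_{i+1})=\begin{cases}(\nu_ia-\nu_{i+1}b)^2,&S_i\ne0,\\(\nu_ia+\nu_{i+1}b)^2,&S_i=0,\end{cases}$$

where $\nu_{n+1}=\nu_1$. This function is nonnegative and vanishes exactly at the multiples of the neurons of $f$. That is condition 1 of Lemma 3.2. The functions equal to $ab$ on one gap and zero on the others give condition 2. Hence $f$ is the unique solution. ∎

### A.3 Proofs of Corollary 1 and Remark 2

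**Bounded labels.** Let $f$ be the solution from Theorem 4.1, and let $U:\mathbb R^4\to\mathbb R^T$ be a linear isometric embedding. We claim that $Uf$ is the unique solution for the labels $Uf(x_i)$.

If $f'$ interpolates these labels, then $U^\top f'$ interpolates the labels $f(x_i)$ at no greater cost. The costs are equal only if the output weights of all nonconstant neurons of $f'$ lie in the range of $U$. So $Uf$ is optimal, and any optimal $f'$ has $U^\top f'=f$. For such an $f'$, the function $(I-UU^\top)f'$ is affine and vanishes at the inputs. Hence $f'=Uf$. By homogeneity, the same holds for $\sqrt s\,Uf$.

Assume $C_1\ge1$, and put $M=\max\{1,\|\tau\|_\infty\}$ and $q=\lceil C_1^2M^4s\rceil$. With $c=(7C_1^2)^{-1/4}$, the hypothesis of the corollary gives $s+3q\le T$. Let $U$ copy the first coordinate $s$ times with factor $s^{-1/2}$, copy each other coordinate $q$ times with factor $q^{-1/2}$, and pad with zeros. The first $s$ outputs of $\sqrt s\,Uf$ equal $f_1$. All its other labels have magnitude at most $\sqrt{s/q}\,C_1M^2\le1$. ∎

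**Nearby labels.** Take a sequence of label sets converging to a constructed one, and any solution for each. The minimum cost is a seminorm of the labels, so the costs converge. The zero set of each neuron of positive cost meets the convex hull of the inputs, since otherwise an affine term could replace that neuron. After normalization, the neurons therefore lie in a fixed compact set. The output weights form a bounded sequence of vector measures on this set, and the affine terms are bounded.

Every subsequence thus has a further subsequence converging pointwise to a possibly infinite-width interpolant of the limiting labels, with no more than the minimum cost. The proof of Lemma 3.2 and the argument above remain valid with integrals in place of sums. The limit is therefore the constructed solution, which proves Remark 2. ∎

### A.4 Proof of Theorem 4.2

Fix scalar networks $g_i$ with $g_i(x_j)=\mathbf 1\{i=j\}$. For example, take linear splines along a direction in which the inputs have distinct projections. Let $C_0$ be the sum of their costs. The network $\sum_iy_ig_i$ shows that the minimum cost $R$ is at most $C_0B$. Similarly, the tasks in $S$ alone can be interpolated at cost at most $C_0\sqrt s$.

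Let $f$ be a solution, normalized so that $\|\ell_k\|=1$ and $v_k\ne0$, and put $R_t=\sum_k|v_{kt}|$. Suppose first that $R>0$. Setting the outputs in $S$ to zero and refitting them with new neurons cannot lower the cost. Therefore

$$C_0\sqrt s\ \ge\ \sum_k\big(\|v_k\|-\|v_{k,S^c}\|\big)\ \ge\ \sum_{t\in S}\sum_k\frac{v_{kt}^2}{2\|v_k\|}\ \ge\ \frac1{2R}\sum_{t\in S}R_t^2,$$

where the last step is Cauchy–Schwarz. Hence some $t\in S$ satisfies

$$R_t\le\sqrt2\,C_0\,B^{1/2}s^{-1/4}.$$

This bound is trivial if $R=0$.

The function $\sum_kv_{kt}\big(|\ell_k(x)|-|\ell_k(x_1)|\big)$ is $R_t$-Lipschitz and vanishes at $x_1$. It differs from $f_t$ by an affine function whose values at the inputs are $O(1+R_t)$. Since the inputs affinely span $\mathbb R^d$, the coefficients of that affine function are also $O(1+R_t)$. Thus $\sup_\Omega|f_t|+\operatorname{Lip}(f_t)=O(1+R_t)$, as required. ∎
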